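\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Par}{\mathcal{A}}
\newcommand{\eps}{\epsilon}

\title{The Sample Complexity of Learning Accelerated First-Order Methods
for Strongly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Zhang combined the extra-gradient, optimistic, heavy-ball and Nesterov steps in one scheme, and proposed to learn its five parameters from training instances. We determine how many instances this takes. Suppose that some unknown parameters, which may vary during the first $p$ iterations, solve a class of problems in $n$ iterations. If a solver is trained on $m$ instances and may then spend $K$ times as much work, the smallest failure probability that can be guaranteed is of order $\min\{1,\,pn/(m\ln(K+1))\}$. This holds at high accuracy for budgets up to a constant fraction of the worst-case complexity $\kappa\ln(1/\eps)$. The lower bound applies to every training procedure and every solver, inside or outside the scheme. Thus five constant parameters require $\Theta(n)$ instances, and a fully unrolled method requires $\Theta(n^2)$. If the training instances are black boxes, training also requires $e^{\Omega(n)}$ evaluations. The same results hold for smooth strongly convex minimization, with $\sqrt\kappa$ in place of $\kappa$, although there the step size of gradient descent can be learned from $\Oh(\ln(1/\eps))$ instances.
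\end{abstract}

\section{Introduction}

Let $\Z\subseteq\R^d$ be closed and convex, and let $F:\Z\to\R^d$. The variational inequality (VI) problem asks for $z^*\in\Z$ with
\begin{equation}\label{vi}
F(z^*)^\top(z-z^*)\ge0,\qquad\forall z\in\Z .
\end{equation}
Equations, complementarity problems, convex minimization and saddle-point problems all take this form \cite{FP}. We assume that, for some $0<\mu\le L$,
\begin{equation}\label{class}
(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|,\qquad\forall z,z'\in\Z,
\end{equation}
and write $\kappa=L/\mu$ and $\sigma=1/\kappa$. The solution is then unique, and a point within distance $\eps$ of it is an \emph{$\eps$-solution}. In the worst case, finding one takes $\Theta(\kappa\ln(1/\eps))$ evaluations of $F$ \cite{ZHZ}, an order attained by the extra-gradient method \cite{Kor}. For gradient mappings the order is $\sqrt\kappa\ln(1/\eps)$ \cite{Nes}.

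Huang and Zhang \cite{HZ} placed the classical accelerated steps in a single \emph{extra-point scheme}. Starting from $z^{-1}=z^0$, it reads
\begin{equation}\label{scheme}
\left\{\begin{array}{lcl}
z^{k+0.5}&=&P_\Z\big(z^k+\beta(z^k-z^{k-1})-\eta F(z^k)\big),\\[2pt]
z^{k+1}&=&P_\Z\big(z^k-\alpha F(z^{k+0.5})+\gamma(z^k-z^{k-1})-\tau(F(z^k)-F(z^{k-1}))\big),
\end{array}\right.
\end{equation}
where $P_\Z$ is the projection. They proved the optimal order for a region of parameters $\theta=(\alpha,\beta,\gamma,\eta,\tau)$. Their stated purpose, however, was to do better than the worst case on a given class of problems by learning $\theta$ from examples. How much data and work this requires was left open.

Guarantees of this kind belong to data-driven algorithm design. Gupta and Roughgarden \cite{GR} learn the step size of gradient descent by means of a net whose logarithmic size grows linearly with the number of iterations. Later work treats numerical linear algebra \cite{BIW,KCBT}, schedules of hyperparameters \cite{SS} and general learned optimizers \cite{SFO}, and learned extra-gradient solvers for VI are studied in \cite{Hud}. A factor equal to the number of iterations looks like an artifact of the net. Only five numbers are to be learned, the problem has a unique solution, and the iterates converge to it linearly. We know of no earlier lower bound showing that this factor is needed for monotone or convex problems.

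We show that it is needed, and that changing the solver does not remove it. Suppose that \eqref{scheme}, with unknown parameters that may vary during the first $p$ iterations, solves the instances of a distribution in $n$ iterations. A learner sees $m$ instances and then builds any solver that uses $3Kn$ evaluations. The best failure probability it can guarantee on a new instance is
\begin{equation}\label{law}
\Theta\left(\min\left\{1,\ \frac{p\,n}{(m+1)\ln(K+1)}\right\}\right).
\end{equation}
The constants are absolute, and the range of validity is given in \eqref{range} below. In particular, extra work at solving time saves only a logarithmic factor in data, until the budget reaches the order at which an untrained method suffices.

For example, let $\eps$ be a suitable fixed power of $1/\kappa$. There are classes that the plain extra-gradient method, with the right constant step size, solves in $\sqrt\kappa$ iterations. Yet no solver trained on $o(\sqrt\kappa/\ln\kappa)$ instances can be guaranteed to improve on the worst-case order $\kappa\ln\kappa$.

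The lower bound is the main contribution. It rests on a strongly monotone mapping on which the extra-gradient method reads one digit of its own step size, magnifies the result, and reaches a shortcut if the digit is correct. Several ingredients are borrowed. Digit extraction is the method behind lower bounds on the VC dimension of deep networks \cite{BHLM}. Attia and Koren \cite{AK} proved that Nesterov's method is exponentially sensitive to its initial point, and Gorbunov {\it et al.}~\cite{GLG} showed that the extra-gradient update need not be cocoercive. The hidden chains are variants of those of Nesterov \cite{Nes} and of Woodworth and Srebro \cite{WS}. The argument by unseen examples comes from \cite{EHKV}, and the upper bound combines a net as in \cite{GR} with the Gibbs learner of \cite{HKS}.

Section \ref{sec:sens} sets up the model and identifies the mechanism. Section \ref{sec:vi} proves \eqref{law} for strongly monotone VI, together with the exponential bound on black-box training. Section \ref{sec:opt} treats strongly convex optimization. The longer proofs are in the appendix.

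\section{An Analysis of the Sensitivity to the Parameters}\label{sec:sens}

\subsection{The learning model}

We scale $F$ so that $L=1$ and $\mu=\sigma$. An \emph{instance} is a triple $(F,\Z,z^0)$, of any dimension, satisfying \eqref{class}, with $z^0\in\Z$, $\|z^0-z^*\|\le1$ and $\|F(z^0)\|\le1$. The last two conditions can be met by a change of the unit of length.

Let $\Par\subseteq[0,1]^5$ be the set of allowed parameters. For the lower bounds we assume only that it contains the extra-gradient choices
\begin{equation}\label{segment}
(\alpha,0,0,\alpha,0),\qquad \tfrac15\le\alpha\le\tfrac13 .
\end{equation}
This is true of the whole cube, and of the region for which \cite{HZ} proves that \eqref{scheme} converges. A \emph{schedule} is an element $(\theta_0,\dots,\theta_{p-1})$ of $\Par^p$; iteration $k$ uses $\theta_{\min\{k,p-1\}}$. Thus $p=1$ is the scheme of \cite{HZ}, and $p=n$ is its fully unrolled version.

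A distribution of instances is \emph{$(p,n)$-tunable} if some schedule gives
\[
\|z^n-z^*\|\le\eps/(12\kappa)\qquad\text{almost surely.}
\]
The margin $12\kappa$ allows a computable residual to certify an $\eps$-solution. Our lower bounds hold even if the right-hand side is reduced to $\eps^2$.

A \emph{solver} is any algorithm, possibly randomized, that is given $\Z$ and $z^0$, evaluates $F$ at most $3Kn$ times, and outputs a point. Here $K\ge1$ is an integer. A \emph{learner} receives complete descriptions of $m$ independent instances and returns a solver; its computation is unrestricted. We study
\[
\Risk=\inf_{\text{learners}}\ \sup_{(p,n)\text{-tunable distributions}}\ \Pr\big(\text{the output on a new instance is not an $\eps$-solution}\big).
\]
With $C$ a sufficiently large absolute constant, the range of interest is
\begin{equation}\label{range}
\kappa\ge C,\qquad \eps\le\kappa^{-C},\qquad 1\le p\le n,\qquad C\ln(1/\eps)\le n\le Kn\le\frac{\Lambda}{C}\ln(1/\eps),
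\end{equation}
where $\Lambda=\kappa$ in Section \ref{sec:vi} and $\Lambda=\sqrt\kappa$ in Section \ref{sec:opt}. The last inequality is necessary up to the constant, since $\Risk=0$ once $Kn$ is a large multiple of $\Lambda\ln(1/\eps)$.

\subsection{Gradient descent and the extra-gradient method}\label{sec:gd}

Consider first gradient descent, $z^{k+1}=z^k-\alpha_k\nabla f(z^k)$ with $\alpha_k\in[0,1]$. Each step is non-expansive and fixes $z^*$, so $\|\nabla f(z^k)\|\le1$. Changing every step size by at most $\Delta$ therefore moves $z^n$ by at most $n\Delta$. For the extra-point scheme the corresponding estimate is exponential.

\begin{lemma}\label{lem:sens}
If two schedules differ by at most $\Delta$ in every entry, their $n$-th iterates on any instance differ by at most $7\cdot11^n\Delta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sens}.
\end{proof}

Exponential growth does occur, even for gradients, because the curvature at $z^{k+0.5}$ may differ from that at $z^k$. In $\R^2$ let
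\[
e=(1,0)^\top,\qquad u=(1,-1)^\top/\sqrt2,\qquad u'=(-1,30)^\top/\sqrt{901}.
\]
An extra-gradient step that meets the Hessian $2\sigma I+\frac12uu^\top$ at $z^k$ and the Hessian $2\sigma I+\frac12u'u'^\top$ at $z^{k+0.5}$ acts by the matrix
\[
\Gamma(\alpha)=I-\alpha\left(2\sigma I+\tfrac12u'u'^\top\right)\left(I-\alpha\left(2\sigma I+\tfrac12uu^\top\right)\right).
\]
Let $g=\|\Gamma(\frac14)e\|$, and let $O$ be the rotation with $\Gamma(\frac14)e=g\,Oe$.

\begin{lemma}\label{lem:amp}
If $\sigma$ is below a small absolute constant, then $1+10^{-4}\le g\le2$. If moreover $|\alpha_k-\frac14|\le\Delta$ for $0\le k<l$ and $l\Delta\le1$, then
\[
\big\|O^{-1}\Gamma(\alpha_{l-1})\cdots O^{-1}\Gamma(\alpha_0)\,e-g^le\big\|=\Oh(l\Delta\,g^l).
\]
\end{lemma}
\begin{proof}
At $\sigma=0$, the first entry of $\Gamma(\frac14)e$ is $1+\frac{15}{128\cdot901}>1+10^{-4}$, and
\[
\det\Gamma(\tfrac14)=1-\tfrac18\left(1-\tfrac18(u^\top u')^2\right)\in\left[\tfrac78,\tfrac{57}{64}\right].
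\]
By continuity, $1+10^{-4}\le g\le2$ and $|\det\Gamma(\frac14)|\le0.9$ for small $\sigma$. The matrix $O^{-1}\Gamma(\frac14)$ is upper triangular, with eigenvalue $g$ at $e$ and a second eigenvalue of modulus at most $0.9$. It is therefore diagonal in a basis of condition number $\Oh(1)$. In that basis its norm is $g$, and each factor differs from it by $\Oh(\Delta)$. The error of the product is at most $(g+\Oh(\Delta))^l-g^l=\Oh(l\Delta g^l)$.
\end{proof}

Sensitive iterates do not by themselves make learning hard. The sensitivity must decide whether the instance is solved, and no other algorithm may be able to find the same shortcut cheaply. The next section arranges both.

\section{Learning the Extra-Point Scheme for Strongly Monotone VI}\label{sec:vi}

\subsection{A learning procedure}

The residual $\mathrm{res}(z)=\|z-P_\Z(z-F(z))\|$ satisfies the standard bounds (see \cite{FP})
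\[
\tfrac13\,\mathrm{res}(z)\le\|z-z^*\|\le2\kappa\,\mathrm{res}(z),\qquad z\in\Z .
\]
Say that a schedule \emph{passes} on an instance if $\mathrm{res}(z^n)\le\eps/(2\kappa)$. Put $\Delta=\eps/(84\kappa\cdot11^n)$, divide $[0,1]^{5p}$ into cubes of side at most $\Delta$, and let $V_0$ contain one schedule from each cube that meets $\Par^p$. Let $V_t$ consist of the members of $V_0$ that pass on the first $t$ training instances.

The learner draws $t$ uniformly from $\{0,\dots,m\}$ and then draws $K$ independent uniform members of $V_t$. The solver runs each of them for $n$ iterations and returns the final iterate with the least residual. This takes at most $K(2n+1)$ evaluations. For $K=1$ the learner simply returns one schedule.

\begin{theorem}\label{th:upper}
For $0<\eps<1$ and every $(p,n)$-tunable distribution, this procedure fails with probability at most
\[
\frac{\ln|V_0|}{(m+1)\ln(K+1)}\le\frac{5p\,\big(n\ln11+\ln(168\kappa/\eps)\big)}{(m+1)\ln(K+1)} .
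\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sens}, some member of $V_0$ gives $\|z^n-z^*\|\le\eps/(6\kappa)$ almost surely, and so it passes almost surely. Add one more independent instance to define $V_{m+1}$, and let $q_t=|V_{t+1}|/|V_t|>0$. The solver succeeds if one of its schedules passes, so for a given $t$ it fails with probability at most $\mathbb E(1-q_t)^K$. For $0<q\le1$,
\[
\ln\frac1q=\sum_{j\ge1}\frac{(1-q)^j}{j}\ge(1-q)^K\ln(K+1).
\]
Now average over $t$, and use $\sum_{t=0}^m\ln(1/q_t)\le\ln|V_0|\le5p\ln(2/\Delta)$.
\end{proof}

\subsection{A family of hard instances}\label{sec:constr}

From now on we assume \eqref{segment} and \eqref{range}. Our instances are unconstrained, with variable $z=(x,v,y,w)$. The four blocks play the following roles.
\begin{enumerate}
\item The scalar $x$ is a clock. Its approximate value identifies the iteration, and its fine digits record the step sizes.
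\item The block $v$ holds $B$ routes with $T$ hidden stations each. One digit of the clock selects a route. Only one route has an exit, and testing a route costs $T$ evaluations.
\item The block $y$ receives a very small signal at the exit, and magnifies it by Lemma \ref{lem:amp}.
\item The block $w$ holds a worst-case problem, which becomes well conditioned while the magnified signal is present.
\end{enumerate}

\paragraph{Sizes.} With a small absolute constant $c_1>0$, put
\begin{gather*}
\ell=\ln(1/\eps),\qquad \xi=\eps^{1/100},\qquad Q=3Kn,\qquad \lambda=20\ell/n,\qquad n_1=\lfloor n/1000\rfloor,\\
T=\lfloor c_1n\rfloor,\qquad B=\lceil4Q/T\rceil,\qquad J=\lfloor T/\ln B\rfloor,\qquad \bar p=\min\{p,T\},
\end{gather*}
and fix an integer $S\ge\eps^{-5}$. The constant $C$ in \eqref{range} is chosen last. When it is large enough, each of $\kappa$, $n+1$, $Q+1$, $B$ and the absolute constants below is at most $1/\xi$, and
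\[
\xi\le2\sigma\le\lambda\le\tfrac12,\qquad T\ge120\ell,\qquad e^{T/2}\le B^J\le e^T .
\]

\paragraph{The worst-case block.}
\begin{lemma}\label{lem:chain}
Let $\Lambda=\kappa$. There is a random mapping $G$ on $\R^{(Q+1)S}$ such that:
\begin{enumerate}
\item[(a)] $G$ is $2\sigma$-strongly monotone and $\frac12$-Lipschitz, and its zero satisfies $\|w^*\|\le\xi^{12}$;
\item[(b)] an algorithm that evaluates $G$ at most $Q$ times finds a point within $\eps$ of $w^*$ with probability at most $\frac18$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:chain}.
\end{proof}

Let $v=(v_1,\dots,v_T)$, where the coordinates of each $v_k$ are indexed by the pairs $(b,s)$ with $0\le b<B$ and $1\le s\le S$. Let $y$ be an $S\times2$ matrix, with the Frobenius norm. The base mapping and the initial point are
\[
F_0(x,v,y,w)=\left(\lambda x,\ \tfrac12v,\ 2\sigma y,\ G(w)\right),\qquad z^0=\left(\tfrac12,0,0,0\right).
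\]

\paragraph{The clock.} Write $a=\lambda/4$. With step size $\frac14$, the extra-gradient method on $F_0$ visits
\[
\bar x^k=\tfrac12(1-a+a^2)^k,\qquad \bar x^{k+0.5}=(1-a)\bar x^k .
\]
Since $1-a+a^2\ge e^{-a}$ and $e^{-an_1}\ge\sqrt\xi$, we have $\bar x^t\ge2\xi$ for $t=0,0.5,\dots,n_1$. The points are ordered as $\bar x^0>\bar x^1>\bar x^{0.5}>\bar x^2>\bar x^{1.5}>\cdots$. Indeed,
\[
\bar x^{k+1}-\bar x^{k+0.5}=a^2\bar x^k,\qquad \bar x^{k+0.5}-\bar x^{k+2}\ge(a-3a^2)\bar x^k\ge a^2\bar x^k .
\]
Up to time $n_1$ all gaps are thus at least $\xi^3/8$. Hence the \emph{windows} $\{|x-\bar x^t|\le\xi^4\}$, $t\le n_1$, are disjoint and do not contain $0$.

\paragraph{Cutoffs.} Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define the bumps
\[
[\,\cdot\,;r]=\varphi(\|\cdot\|/r),\qquad \omega_t=[x-\bar x^t;\xi^4].
\]
If $\chi$ is a product of at most three bumps with radii at least $r$, then $\|\nabla\chi\|=\Oh(1/r)$ and $\|\nabla^2\chi\|=\Oh(1/r^2)$ in any dimension. Suppose that $W$ has a Lipschitz gradient, and that $|W|\le hr$ and $\|\nabla W\|\le h$ on the support of $\chi$. The product rule then gives, almost everywhere,
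\begin{equation}\label{cutoff}
\|\nabla^2(\chi W)-\chi\nabla^2W\|\le C_0\,h/r
\end{equation}
with an absolute constant $C_0\ge1$. We also use the Huber function $H_r$, equal to $\frac12\|\cdot\|^2$ on the ball of radius $r$ and to $r\|\cdot\|-\frac12r^2$ outside it. It is convex, and its gradient is $1$-Lipschitz and bounded by $r$.

\paragraph{The instance.} An instance is specified by the following data:
\begin{itemize}
\item a \emph{cell} $(i,j)$, with $0\le i<\bar p$ and $1\le j\le J$, and a \emph{true digit} $b^*\in\{0,\dots,B-1\}$;
\item the mapping $G$, and \emph{labels} $s_{k,b}$ ($1\le k\le T$, $0\le b<B$) and $s_*$ in $\{1,\dots,S\}$.
\end{itemize}
Let $e_{k,b}$ be the coordinate vector of $v_k$ with index $(b,s_{k,b})$, and let $e_*$ be the coordinate vector of $\R^S$ with index $s_*$. The signal sizes are
\[
\rho_0=\tfrac14\eps B^{-J},\qquad \rho_1=\xi^2\rho_0,\qquad \rho_{k+1}=\frac{\rho_k}{64C_0}\quad(1\le k<T),\qquad \rho_{T+1}=\xi^2\rho_T .
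\]
Let $A$ be the least integer with $g^A\rho_{T+1}\ge\xi^8$, and put
\[
k_0=i+T+1,\qquad k_1=k_0+A,\qquad k_2=k_1+T,\qquad k_3=k_2+T .
\]
We have $\rho_{T+1}\ge e^{-\Oh(T)}$, so $k_3=\Oh(T)$ with a constant independent of $c_1$. We fix $c_1$ so that $k_3\le n_1-2$.

Let $\zeta^{k_1}=g^A\rho_{T+1}O^Ae\in\R^2$. For $k_1<t\le k_2$, let $\zeta^t$ be the subsequent extra-gradient iterates for the mapping $\zeta\mapsto2\sigma\zeta$ with step size $\frac14$. They decay no faster than the clock, so
\begin{equation}\label{zeta}
4\xi^9\le\|\zeta^t\|\le2\xi^8 .
\end{equation}

We now define
\begin{equation}\label{F}
F=F_0+\nabla\Big(\sum\chi W\Big),
\end{equation}
where the sum is over the following \emph{patches} $(\chi,W)$. Times $t$ are multiples of $0.5$.
\begin{description}
\item[Readers.] For each \emph{code} $c\in\{0,B^{-J},2B^{-J},\dots,1-B^{-J}\}$, with $b$ the $j$-th base-$B$ digit of $c$,
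\[
\chi=[x-\bar x^{i+0.5}-\eps c;\rho_0]\,[v_1;\rho_0],\qquad W=-4\rho_1\,e_{1,b}^\top v_1 .
\]
\item[Links.] For $1\le k<T$ and $0\le b<B$, link $(k,b)$ is
\[
\chi=\omega_{i+k+0.5}\,[v_k-\tfrac78\rho_ke_{k,b};\tfrac12\rho_k]\,[v_{k+1};\tfrac12\rho_k],\qquad W=-4\rho_{k+1}\,e_{k+1,b}^\top v_{k+1}.
\]
\item[Exit.] There is one such patch, on route $b^*$:
\[
\chi=\omega_{i+T+0.5}\,[v_T-\tfrac78\rho_Te_{T,b^*};\tfrac12\rho_T]\,[y;\tfrac12\rho_T],\qquad W=-4\rho_{T+1}\,e_*^\top y\,e .
\]
\item[Amplifiers.] For $0\le l<A$, and for $(t,\hat u)=(k_0+l,\,O^lu)$ and $(k_0+l+0.5,\,O^lu')$,
\[
\chi=\omega_t\,[y;\xi^4],\qquad W=\tfrac12H_{\xi^7}(y\hat u).
\]
\item[Gates.] For $k_1\le t<k_2$,
\[
\chi=\omega_t\,[y-e_*(\zeta^t)^\top;\xi^9]\,[w-w^*;\xi^9],\qquad W=\tfrac14H_{\xi^{11}}(w-w^*).
\]
\item[Drains.] For $k_2\le t<k_3$,
\[
\chi=\omega_t\,[y;\xi^4],\qquad W=\tfrac12H_{\xi^7}(y).
\]
\end{description}

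The next three lemmas show that $F$ is admissible, that it is easy with the right step sizes, and that it is hard for a solver that does not know the true digit.

\begin{lemma}\label{lem:adm}
The patches have disjoint supports. The mapping $F$ is $\sigma$-strongly monotone and $1$-Lipschitz, its zero is $z^*=(0,0,0,w^*)$, and $\|F(z^0)\|\le\|z^0-z^*\|\le1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:adm}.
\end{proof}

\begin{lemma}\label{lem:easy}
For every table $(a_{ij})\in\{0,\dots,B-1\}^{\bar p\times J}$ there is a schedule with entries of the form \eqref{segment} that gives $\|z^n-z^*\|\le\eps^2$ on every instance whose cell $(i,j)$ and true digit satisfy $b^*=a_{ij}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:easy}.
\end{proof}

\begin{lemma}\label{lem:hard}
Fix a cell. Draw $b^*$ and the labels uniformly, and draw $G$ as in Lemma \ref{lem:chain}, all independently. Then every solver finds an $\eps$-solution with probability at most $\frac12$.
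\end{lemma}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\subsection{The sample complexity and the cost of training}

One schedule thus stores a table of $\bar pJ$ digits, while a training instance reveals only one of them. This yields the main result.

\begin{theorem}\label{th:main}
Suppose that $\Par\subseteq[0,1]^5$ contains \eqref{segment}, and that \eqref{range} holds with $\Lambda=\kappa$. Then, for every $m\ge0$ and with absolute constants,
\[
\Risk=\Theta\left(\min\left\{1,\ \frac{p\,n}{(m+1)\ln(K+1)}\right\}\right).
\]
More precisely, the lower bound is $\frac14\min\{1,\ c\,pn/((m+1)\ln(K+1))\}$ with an absolute $c>0$, and it holds already for unconstrained problems of dimension $\eps^{-\Oh(1)}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th:upper}, since $\ln(168\kappa/\eps)=\Oh(n)$.

For the lower bound take $S=\lceil\eps^{-5}\rceil$. Let $P=\bar pJ$ be the number of cells, and let $\pi=\min\{1/P,\ 1/(2m+2)\}$. Given a table $(a_{ij})$, define a distribution as follows. Each cell $(i,j)$ is selected with probability $\pi$; the instance then has $b^*=a_{ij}$, fresh uniform labels and a fresh $G$. With the remaining probability, the instance is $F(z)=z$ with $z^0=0$. By Lemmas \ref{lem:adm} and \ref{lem:easy}, this distribution is $(p,n)$-tunable.

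Now draw the table uniformly. With probability $P\pi(1-\pi)^m\ge P\pi/2$, the new instance has a cell that occurs in no training instance. Condition on this event, on that cell, on the training data and on the solver returned. The true digit, the labels and $G$ of the new instance are then distributed as in Lemma \ref{lem:hard}, so the solver fails with probability at least $\frac12$. Hence some table gives failure probability at least
\[
\frac{P\pi}4=\frac14\min\left\{1,\frac{P}{2m+2}\right\}.
\]
Finally $\bar p=\Omega(p)$ and $B=\Oh(K)$, so $P=\Omega(pn/\ln(K+1))$.
\end{proof}

Consequently, a failure probability $\delta\le\frac18$ requires, and is achieved with, $\Theta(pn/(\delta\ln(K+1)))$ training instances.

The theorem has a counterpart in finite precision. Suppose that $\Par$ consists of the points of $[0,1]^5$ whose entries are multiples of $2^{-s}$, where $s\ge C\ell$. Then the same formula holds with $p\min\{n,s\}$ in place of $pn$. For the upper bound one may take $V_0=\Par^p$. For the lower bound, take $J=\lfloor\min\{T,s/4\}/\ln B\rfloor$ and round each step size in Appendix \ref{app:easy} as it is chosen. This moves $x^{i+0.5}$ by at most $2^{-s}\le\rho_0/4$, which that proof allows.

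The procedure of Theorem \ref{th:upper} uses its training instances only through evaluations and projections. For $p=1$ and $m=\Oh(n)$ it needs $e^{\Oh(n)}$ of them. This cannot be improved either.

\begin{theorem}\label{th:train}
Under the assumptions of Theorem \ref{th:main}, there is an absolute $c>0$ with the following property. Suppose that a learner has arbitrarily many training instances, but accesses their mappings only through a total of at most $e^{cn}$ evaluations. Then, on some $(1,n)$-tunable distribution, its solver fails with probability at least $\frac12$.
\end{theorem}
\begin{proof}
Take $S\ge\max\{\eps^{-5},B^J\}$, $i=0$ and $b^*=0$. Draw a code $c^*$ uniformly, once for all instances. Keep only the reader of $c^*$, and let it use $b=0$. The labels and $G$ are fresh in each instance. The proofs of Lemmas \ref{lem:adm} and \ref{lem:easy} apply with $\bar p=1$ and the code $c^*$, so the distribution is $(1,n)$-tunable.

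Run the learner and then its solver with all readers, links, exits and gates deleted. This run is independent of $c^*$ and of all labels. A query lies in at most one window. There it meets the support of a deleted patch for at most one value of $c^*$, or for at most one value of one label (see Appendix \ref{app:hard}). If the learner makes at most $e^{T/4}$ evaluations, the true run therefore differs from this one with probability at most
\[
(e^{T/4}+Q)B^{-J}\le2e^{-T/4}\le\tfrac14 .
\]
In the modified run the solver succeeds with probability at most $\frac18$, by Lemma \ref{lem:chain}(b). Averaging over $c^*$ completes the proof.
\end{proof}

\section{Learning the Extra-Point Scheme for Strongly Convex Optimization}\label{sec:opt}

We now restrict the instances to $\Z=\R^d$ and $F=\nabla f$, where $f$ is $\sigma$-strongly convex with a $1$-Lipschitz gradient. An evaluation may return $f$ as well as $\nabla f$. Every term of \eqref{F} other than $G$ is already a gradient, so only the worst-case block has to be replaced.

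\begin{lemma}\label{lem:chain2}
Let $\Lambda=\sqrt\kappa$. Then Lemma \ref{lem:chain} holds with $G=\nabla\psi$ for a random function $\psi$, even if an evaluation also returns the value of $\psi$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:chain}.
\end{proof}

\begin{theorem}\label{th:opt}
Consider smooth strongly convex minimization, and let \eqref{range} hold with $\Lambda=\sqrt\kappa$.
\begin{enumerate}
\item[(a)] If $\Par$ contains \eqref{segment}, the conclusions of Theorems \ref{th:main} and \ref{th:train} hold.
\item[(b)] If $\Par=[0,1]\times\{0\}^4$, which is gradient descent, then
\[
\Risk\le\frac{2p\ln(1/\eps)}{(m+1)\ln(K+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
With $G$ from Lemma \ref{lem:chain2}, the mapping \eqref{F} is the gradient of
\[
f=\tfrac\lambda2x^2+\tfrac14\|v\|^2+\sigma\|y\|^2+\psi(w)+\sum\chi W .
\]
The proofs in Section \ref{sec:vi} use only properties (a) and (b) of $G$. A patch affects neither $f$ nor $\nabla f$ outside its support, so they remain valid when function values are returned. This proves (a).

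For (b), the estimate $n\Delta$ of Section \ref{sec:gd} replaces Lemma \ref{lem:sens} in the proof of Theorem \ref{th:upper}. A grid of mesh $\eps/(12\kappa n)$ then suffices, and $\ln|V_0|\le p\ln(24\kappa n/\eps)\le2p\ln(1/\eps)$.
\end{proof}

For $p=K=1$, $\eps=\kappa^{-C}$ and the largest admissible $n$, gradient descent is therefore learned from $\Oh(\ln\kappa)$ instances. Once a single extra point is allowed, the number becomes $\Theta(\sqrt\kappa\ln\kappa)$.

\section{Conclusion}

We have determined, up to absolute constants, the amount of data needed to match the best tuned extra-point scheme in the range \eqref{range}. It is the number of parameters times the number of iterations, divided by the logarithm of the slowdown one accepts. Running a few randomly chosen schedules that fit the data is optimal among all trained solvers.

These are worst-case statements over distributions. The hard instances are nonlinear, high-dimensional and specially built, and the constants are large. They do not say that tuning is hard on a typical problem. They do say that any better guarantee must use more than monotonicity or convexity together with Lipschitz continuity of $F$. We have not settled the case of linear complementarity problems, or that of parameter sets that exclude the extra-gradient method, such as Nesterov's method alone.

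\begin{appendices}
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:sens}}\label{app:sens}

We use $\|F(z)\|\le1+\|z-z^0\|$ and the non-expansiveness of $P_\Z$. If $z^k$ and $z^{k-1}$ are within $R\ge1$ of $z^0$, then $\|z^{k+0.5}-z^0\|\le5R$ and $\|z^{k+1}-z^0\|\le11R$. So we may take $R=11^k$ at iteration $k$, for both schedules.

Let $D_k$ be the larger of the distances between the two runs at times $k$ and $k-1$. The half-step points differ by at most $4D_k+4\Delta R$, and hence
\[
D_{k+1}\le D_k+(4D_k+4\Delta R+6\Delta R)+2(2D_k+2\Delta R)=9D_k+14\cdot11^k\Delta .
\]
Since $D_0=0$, induction gives $D_k\le7\cdot11^k\Delta$. \qed

\subsection{Proof of Lemmas \ref{lem:chain} and \ref{lem:chain2}}\label{app:chain}

Put $M=Q+1$, $R=\xi^{13}$ and $\delta=\eps^2$. Split $w$ into $M$ blocks of $S$ coordinates. In block $j$ choose a coordinate vector $e_j$, uniformly and independently, and write $t_j=e_j^\top w$. For Lemma \ref{lem:chain} let
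\[
G(w)=3\sigma w+\frac18\Big(w-Re_1-\sum_{j=1}^{M-1}(t_j-\delta\|w\|)_+\,e_{j+1}\Big).
\]
For Lemma \ref{lem:chain2} let $G=\nabla\psi$, where
\[
\psi(w)=\frac{3\sigma}2\|w\|^2+\frac1{32}\Big((R-t_1)^2+\sum_{j=1}^{M-1}(t_j-t_{j+1}-\delta\|w\|)_+^2\Big).
\]

\paragraph{Property (a).} In the first case the sum is a $(1+\delta\sqrt M)$-Lipschitz mapping of $w$. Since $\delta M\le\sigma$, $G$ is $2\sigma$-strongly monotone and $\frac12$-Lipschitz.

In the second case $\nabla\psi$ is Lipschitz, and almost everywhere $\nabla^2\psi$ is a sum of three terms. The first is $3\sigma I$. The second is positive semidefinite with norm at most $(2+\delta\sqrt M)^2/16$. The third comes from the curvature of $\|w\|$, and has norm at most $\delta M$ because $|t_j-t_{j+1}|\le\sqrt2\|w\|$. The same constants follow.

If $\delta$ is replaced by $0$, the zero $w^\circ$ lies in the span of the $e_j$. Its coordinates in the two cases are
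\[
t_j=R(1+24\sigma)^{-j}\qquad\text{and}\qquad t_j=R\,\frac{\cosh(\nu(M+\frac12-j))}{\cosh(\nu(M+\frac12))},\quad\cosh\nu=1+24\sigma .
\]
Here $\nu\le7\sqrt\sigma$. In both cases $\|w^\circ\|\le\sqrt MR$, and $t_M\ge Re^{-24M/\Lambda}\ge\xi^{14}$ because $M\le4\Lambda\ell/C$. Restoring $\delta$ changes $G(w^\circ)$ by at most $\delta M\|w^\circ\|$. By strong monotonicity, $\|w^*-w^\circ\|\le\delta M/(2\sigma)\le\eps$. Therefore
\begin{equation}\label{tail}
\|w^*\|\le\xi^{12},\qquad e_M^\top w^*\ge2\eps .
\end{equation}

\paragraph{Property (b).} We may assume that the algorithm is deterministic and makes exactly $Q$ queries. Call its output query $M$. Consider a fictitious run in which query $l$ is answered with the terms $j\ge l$ deleted from the sum. That answer depends only on $e_1,\dots,e_l$, so query $l$ depends only on $e_1,\dots,e_{l-1}$.

A vector $w$ has at most $4/\delta^2$ coordinates of modulus above $\delta\|w\|/2$. Hence, except with probability $4M^2/(\delta^2S)\le\frac18$, every query $l$ satisfies $|t_j|\le\delta\|w\|/2$ for all $j\ge l$. The deleted terms then contribute nothing, so the fictitious run is the true run. Its output has $|t_M|\le\delta\|w\|/2$. By \eqref{tail}, however, a point within $\eps$ of $w^*$ has $t_M\ge\eps$ and $\|w\|\le1$. \qed

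\subsection{Proof of Lemma \ref{lem:adm}}\label{app:adm}

Each patch is supported in one window. Only readers, or links with the same $k$, share a window. The readers lie in window $i+0.5$, and have radius $\rho_0$ and centers at least $4\rho_0$ apart. The links have radius $\frac12\rho_k$ and centers $\frac78\sqrt2\rho_k>\rho_k$ apart. So the supports are disjoint.

For readers, the exit, amplifiers, gates and drains, \eqref{cutoff} applies with $h/r$ at most $4\xi^2$, $8\xi^2$, $\xi^3$, $\xi^2$ and $\xi^3$, respectively. The Hessian of such a patch is therefore within $8C_0\xi^2\le\sigma$ of $\chi\nabla^2W$, and $W$ is convex.

Write a link as $\omega_t(x)U(v)$. Applying \eqref{cutoff} to $U$, with $h=4\rho_{k+1}$ and $r=\frac12\rho_k$, gives $\|\nabla^2U\|\le\frac18$. Moreover $\|\nabla U\|\le\eps$ and $|U|\le\eps\xi^4$. A second application of \eqref{cutoff}, with $h=\eps$ and $r=\xi^4$, shows that the Hessian of the link is within $\sigma$ of $\omega_t\nabla^2U$.

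Thus $F$ is Lipschitz, and almost everywhere its Jacobian is within $\sigma$ of a block diagonal matrix whose blocks are as follows:
\begin{itemize}
\item in $x$, the number $\lambda\in[2\sigma,\frac12]$;
\item in $v$, a symmetric matrix with spectrum in $[\frac38,\frac58]$;
\item in $y$, a symmetric matrix with spectrum in $[2\sigma,2\sigma+\frac12]$;
\item in $w$, the Jacobian of $G$ plus a positive semidefinite matrix of norm at most $\frac14$.
\end{itemize}
The Jacobian of $F$ therefore has symmetric part at least $\sigma I$ and norm at most $1$, which gives \eqref{class}. All patches vanish near $x=0$, so $z^*=(0,0,0,w^*)$. Finally $\|z^0-z^*\|\le\frac12+\xi^{12}\le1$. \qed

\subsection{Proof of Lemma \ref{lem:easy}}\label{app:easy}

We use the following estimate from \cite[Section 2.1]{HZ}. If a mapping is $\mu'$-strongly monotone and $1$-Lipschitz with zero $w^*$, and $\alpha^2+2\alpha\mu'\le1$, then an extra-gradient step satisfies
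\begin{equation}\label{eg}
\|w^{k+1}-w^*\|^2\le(1-\alpha\mu')\|w^k-w^*\|^2 .
\end{equation}

\paragraph{The schedule.} Let $c_i=\sum_{j=1}^Ja_{ij}B^{-j}$. Run the extra-gradient method on $x\mapsto\lambda x$ from $x^0=\frac12$. For $i=0,\dots,\bar p-1$, choose $\alpha_i$ so that
\[
x^{i+0.5}=\bar x^{i+0.5}+\eps c_i .
\]
An error of up to $\rho_0/4$ is permitted here; in either case $|x^{i+0.5}-\bar x^{i+0.5}|\le\eps$. Put $\alpha_k=\alpha_{\bar p-1}$ for $k\ge\bar p$.

With $x=x^i$ and $h=x^{i+0.5}$, we have $\alpha_i=(1-h/x)/\lambda$ and $x^{i+1}=x-h+h^2/x$. On the rectangle $|x-\bar x^i|\le n\eps$, $|h-\bar x^{i+0.5}|\le\eps$, the ratio $h/x$ is within $(n+1)\eps/\xi\le\xi^{98}$ of $1-\lambda/4$, and so it lies in $[\frac12,1]$. Both partial derivatives of $x-h+h^2/x$ then lie in $[0,1]$. By induction, $|x^i-\bar x^i|\le i\eps$ for $i<\bar p$. Consequently
\begin{equation}\label{close}
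|\alpha_k-\tfrac14|\le\xi^{97}\quad\text{for all }k,\qquad |x^t-\bar x^t|\le\xi^{96}\quad\text{for all }t\le n .
\end{equation}
The second bound follows from the first, since $2x^t$ is a product of at most $n+1$ factors in $[0,1]$, each within $\xi^{97}$ of its value at step size $\frac14$. In particular the schedule belongs to $\Par^p$.

By \eqref{close}, for $t\le n_1$ the point $x^t$ lies in window $t$, and $\omega_t=1$ near it. For $t>n_1$ we have $0<x^t<x^{n_1}$, which is below every window that carries a patch.

Now run the schedule on an instance with $b^*=a_{ij}$. We check by induction on time that each evaluation point either lies outside all supports, or has a neighborhood on which one $\chi$ equals $1$. In the second case $F=F_0+\nabla W$ there. No $W$ depends on $x$, so the clock follows the sequence just described.

\paragraph{Reader, links and exit.} Through time $i+0.5$ we have $v=0$ and $y=0$. At that time the reader of $c_i$ is active, and the $j$-th digit of $c_i$ is $b^*$. Hence $v_1^{i+1}=4\alpha_i\rho_1e_{1,b^*}$.

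Suppose that $v_k^{i+k}=4\alpha_{i+k-1}\rho_ke_{k,b^*}$, and that the later $v$-blocks and $y$ are zero. No patch acts at time $i+k$. So $v_k^{i+k+0.5}=(1-\frac12\alpha_{i+k})v_k^{i+k}$ is within $\Oh(\xi^{97})\rho_k$ of $\frac78\rho_ke_{k,b^*}$, and the later blocks are still zero. If $k<T$, link $(k,b^*)$ is active and gives $v_{k+1}^{i+k+1}=4\alpha_{i+k}\rho_{k+1}e_{k+1,b^*}$. If $k=T$, the exit is active and gives
\[
y^{k_0}=4\alpha_{k_0-1}\rho_{T+1}\,e_*e^\top .
\]

\paragraph{Amplifiers.} As long as $\|y\|\le\xi^7$, iteration $k_0+l$ maps $y=e_*\zeta^\top$ to $e_*(\zeta^+)^\top$, where $\zeta^+=O^l\Gamma(\alpha_{k_0+l})O^{-l}\zeta$. Its half step does not increase $\|y\|$. By Lemma \ref{lem:amp} and \eqref{close},
\[
\big\|y^{k_0+l}-g^l\rho_{T+1}\,e_*(O^le)^\top\big\|=\Oh(\xi^{96})\,g^l\rho_{T+1},\qquad 0\le l\le A .
\]
Since $g^A\rho_{T+1}\le2\xi^8$, the bound $\|y\|\le\xi^7$ is maintained. At the end, $y^{k_1}$ is within $\xi^{95}$ of $e_*(\zeta^{k_1})^\top$.

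\paragraph{Gates.} For $k_1\le t<k_2$ the block $y$ evolves under $2\sigma y$. By \eqref{close} it stays within $\xi^{94}$ of $e_*(\zeta^t)^\top$, and its norm does not increase.

Before time $k_1$ the block $w$ evolves under $G$, so \eqref{eg} gives $\|w^{k_1}-w^*\|\le\xi^{12}$. If $k_1\le k<k_2$ and $\|w^k-w^*\|\le\xi^{12}$, then $\|w^{k+0.5}-w^*\|\le2\xi^{12}$, and at both points the $w$-component of $F$ is $G(w)+\frac14(w-w^*)$. This mapping is $\frac14$-strongly monotone and $1$-Lipschitz, with zero $w^*$. By \eqref{eg} and $T\ge120\ell$,
\[
\|w^{k_2}-w^*\|\le(19/20)^{T/2}\le\eps^3 .
\]
Afterwards $w$ evolves under $G$ again, and this distance does not increase.

\paragraph{Drains and the remaining iterations.} For $k_2\le t<k_3$ the $y$-component of $F$ is $(\frac12+2\sigma)y$. Each of these $T$ iterations multiplies $\|y\|$ by at most $0.92$, and later iterations do not increase it. So $\|y^n\|\le\eps^3$.

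From time $k_0$ on, $\|v\|\le1$ and each iteration multiplies it by at most $0.92$. So $\|v^n\|\le\eps^3$. Finally $x^n\le(1-\lambda/6)^n\le\eps^3$. Altogether $\|z^n-z^*\|\le4\eps^3\le\eps^2$. \qed

\subsection{Proof of Lemma \ref{lem:hard}}\label{app:hard}

We may assume that the solver is deterministic. Let $F^\circ$ be $F$ without the exit and the gates, and consider the run of the solver on $F^\circ$. This run is independent of $b^*$ and $s_*$. It coincides with the run on $F$ unless one of its queries lies in the support of a gate or of the exit. We bound three probabilities for this run.

\paragraph{The output.} The mapping $G$ enters $F^\circ$ only as its $w$-component. By Lemma \ref{lem:chain}(b), the output is within $\eps$ of $z^*$ with probability at most $\frac18$.

\paragraph{The gates.} A query lies in at most one window $t$. By \eqref{zeta}, the balls of radius $\xi^9$ around $e_*(\zeta^t)^\top$ are disjoint for different values of $s_*$. So some query meets a gate with probability at most $Q/S$.

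\paragraph{The exit.} For $1\le k\le T$, say that a query \emph{probes} $(k,b,s)$ if $x$ lies in window $i+k+0.5$ and $v_k$ is within $\frac12\rho_k$ of $\frac78\rho_k$ times the coordinate vector with index $(b,s)$. This definition does not involve the labels, and a query probes at most one triple. Say that the query \emph{hits} $(k,b)$ if it probes $(k,b,s_{k,b})$. Link $(k,b)$ affects only queries that hit $(k,b)$, and the exit affects only queries that hit $(T,b^*)$.

For $k\ge2$, call a hit of $(k,b)$ \emph{premature} if no earlier query hit $(k-1,b)$. Delete from $F^\circ$ link $(k-1,b)$ and, if $k<T$, link $(k,b)$. The resulting mapping is independent of $s_{k,b}$, so the run on it hits $(k,b)$ with probability at most $Q/S$. Its queries agree with those of the run on $F^\circ$ up to and including the first hit of $(k-1,b)$ or $(k,b)$. Hence the run on $F^\circ$ hits $(k,b)$ prematurely with probability at most $Q/S$. The probability of any premature hit is at most $TBQ/S$.

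In the absence of premature hits, every route that is hit at level $T$ has been hit at all $T$ levels, by distinct queries. So at most $Q/T$ routes are hit at level $T$. Since $b^*$ is uniform and independent of the run, the exit is met with probability at most
\[
\frac{Q}{TB}+\frac{TBQ}{S}\le\frac14+\frac{TBQ}{S}.
\]

Adding the three bounds, the solver succeeds on $F$ with probability at most $\frac38+(TB+1)Q/S\le\frac12$. \qed

\end{appendices}
\end{document}
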